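# A Short Proof of the Regret Guarantees for Dynamic Assortment Planning with Demand Learning

Claude

*Autonomous unpublished manuscript*

Sauré and Zeevi (2013) introduced an assortment policy whose regret is logarithmic in the horizon, with a coefficient that counts only the potentially optimal products. We prove this guarantee by a short sample-path argument. It rests on Hoeffding's inequality and one observation: the set of potentially optimal products is determined by the mean utilities of its own members. The original proof uses a nondegeneracy condition that is absent from the statement. We need only a weaker one, and show that the statement is false without any. A small change to the policy recovers the stated bound on every instance. We also give short proofs of the accompanying lower bound and of the guarantee for the Logit model.

*Key words:* assortment planning, demand learning, regret, sample-path analysis

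## 1. Introduction

**Motivation and main objectives.** A retailer who can display $C$ out of $N$ products must experiment to find the most profitable assortment. Some products need little testing, because their margins are too low for any level of popularity to make them worth displaying. Sauré and Zeevi (2013), henceforth SZ, build a policy around this fact. Their main result (Theorem 3 and Corollary 1 there) bounds its regret over $T$ customers by
$$\kappa\lceil|\overline{\mathcal N}|/C\rceil\log T+K,$$
where $\overline{\mathcal N}$ is the set of potentially optimal products. It also states that test-assortments disjoint from $\overline{\mathcal N}$ are offered a bounded number of times in expectation.

The difficulty is a circularity. The estimates decide which products are tested, and the tests decide which estimates are reliable. Our objective is to resolve this circularity by a deterministic argument.

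**Key insights and qualitative results.** Our findings are as follows.

(i) We prove the main result for SZ's policy, with the same coefficient and any order of testing, whenever $\overline{\mathcal N}$ is unchanged by small perturbations of the mean utilities (Theorem 2(a)). This condition is weaker than the one used in SZ's proof (Remark 1).

(ii) The condition cannot be dropped: as printed, the result is false (Proposition 1).

(iii) After a vanishing adjustment of the estimates, and with a fixed order of testing, the same bounds hold on every instance (Theorem 2(b)).

(iv) We prove SZ's lower bound and Logit guarantee with no added condition (Theorems 1 and 3).

**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the lower and upper bounds. Section 6 compares the proofs and Section 7 concludes. Appendix A contains the whole proof of the main result, and Appendices B and C contain the other proofs.

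## 2. Literature Review

**Dynamic assortment planning.** The model, the policies $\pi_2$ and $\pi_3$, and the bounds are due to SZ, who build on Caro and Gallien (2007) and Rusmevichientong et al. (2010). Agrawal et al. (2019) and Yang (2020) later obtained logarithmic bounds for different policies under the Logit model. We know of no proof of SZ's general guarantee other than their own. We keep two of its ideas: splicing estimated and true utilities into one vector, and using an earlier exploitation step as evidence that certain products have been well tested.

**Connection to the multi-armed bandit literature.** Using the last time at which an estimate is wrong goes back at least to Chernoff (1959); see Garivier et al. (2016, Appendix E) for a bandit application. Cowan and Katehakis (2015) study forced exploration along sample paths. Modaresi et al. (2020) restrict exploration to elements that certify optimality in combinatorial bandits. Continuity at the true parameter also matters for the plug-in policy of Combes et al. (2017).

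The lower bound uses the change of measure of Lai and Robbins (1985), for which Garivier et al. (2019) give a short general treatment through Kullback–Leibler divergence. With finitely many outcomes a pointwise bound on the likelihood ratio is enough. We regard this as folklore; see Salomon et al. (2011, Section 5.1) for a related argument.

## 3. Problem Formulation

**Model primitives and basic assumptions.** The products $\mathcal N=\{1,\dots,N\}$ have margins $w_1\ge\dots\ge w_N>0$. An assortment is a set of at most $C$ products. Under mean utilities $\nu\in\mathbb R^N$, a customer offered $S$ picks the $i\in S\cup\{0\}$ with the largest $U_i=\nu_i+\zeta_i$. Option $0$ is no purchase, and $\nu_0=0$. The shocks $\zeta_i$ are independent across options and customers, with a known common distribution $F$ that has a positive density. The choice probabilities and the expected profit are
$$p_i(S,\nu)=\int\prod_{k\in (S\cup\{0\})\setminus\{i\}}F(x+\nu_i-\nu_k)\,dF(x),\qquad r(S,\nu)=\sum_{i\in S}w_ip_i(S,\nu).$$
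These probabilities are positive. They are uniformly continuous in $\nu$ because $F$ is.

**The single-sale problem.** Let $r^*(\nu)=\max_S r(S,\nu)$, and let $S^*(\nu)$ be any fixed choice of maximizer. The true vector is $\mu$. As in SZ, its optimal assortment $S^*=S^*(\mu)$ is assumed unique. Define
$$\Gamma(\nu)=\{\gamma:\gamma_i=\nu_i\text{ for all }i\in S^*(\nu)\},$$
$$\overline{\mathcal N}(\nu)=\bigcup\{S: S\text{ is optimal for some }\gamma\in\Gamma(\nu)\}.$$
Products in $\overline{\mathcal N}=\overline{\mathcal N}(\mu)$ are *potentially optimal*, and the others are *strictly suboptimal*. Let $\widetilde{\mathcal N}$ consist of the products $i$ that belong to every optimal assortment of some vector agreeing with $\mu$ outside coordinate $i$. These are SZ's sets; the wording also covers ties, which SZ assume away.

**The dynamic problem.** A policy $\pi$ chooses the assortment $S_t$ for customer $t$ from past offers and purchases. Let $T_i(t)$ count the customers before $t$ who were offered product $i$. The regret is
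$$\mathcal R^\pi(T,\mu)=\mathbb E\sum_{t=1}^T\Big(1-\frac{r(S_t,\mu)}{r^*(\mu)}\Big).$$
It is at most the expected number of non-optimal offers. It is at least $\Delta(\mu)$ times that number, where $\Delta(\mu)$ is the least positive value of $1-r(S,\mu)/r^*(\mu)$.

## 4. Limits on Achievable Performance

A policy is *consistent* if $\mathcal R^\pi(T,\gamma)=o(T^a)$ for all $\gamma\in\mathbb R^N$ and $a>0$.

**Theorem 1** (SZ, Theorem 1). *For every $\mu$ and every consistent $\pi$ there are finite constants $\underline K>0$ and $\underline K'$ such that, for all $T$,*
$$\mathcal R^\pi(T,\mu)\ge \underline K\,\frac{|\widetilde{\mathcal N}\setminus S^*|}{C}\log T+\underline K'.$$

The reason is that each offer of a product changes the likelihood ratio between two values of its mean utility by a bounded factor. Consistency requires a ratio polynomial in $T$, and so requires order $\log T$ offers.

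## 5. Dynamic Assortment Policies

### 5.1. The refined policy

Estimation rests on SZ's identifiability assumption.

**Assumption 1.** *Each $\rho\in\mathbb R_+^N$ with $\sum_i\rho_i<1$ equals $p(\mathcal N,\eta(\rho))$ for exactly one vector $\eta(\rho)$, where $\eta_i(\rho)=-\infty$ if $\rho_i=0$. The map $p(\mathcal N,\cdot)$ is Lipschitz, and $\eta_i$ is Lipschitz near every $\rho$ with $\rho_i>0$.*

Split $\mathcal N$ into consecutive *blocks* $A_1,\dots,A_{\lceil N/C\rceil}$ of size $C$, the last possibly smaller. These are the test-assortments. The *count* of a block is the number of earlier customers who were offered exactly that block. For $i\in A_j$, the estimate $\hat\mu_{t,i}$ is $\eta_i$ evaluated at the purchase frequencies of those customers.

An undefined estimate may be given any value. We write all vectors as finite. The proofs are unchanged if the value $-\infty$ is allowed and the corresponding products are left out of the single-sale problem.

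> **Policy $\pi_2$, with parameter $\kappa>0$** (SZ, Algorithm 2). Offer each block once. Then, for customer $t$:
>
> *Test.* If some block meeting $\overline{\mathcal N}(\hat\mu_t)$ has count below $\kappa\log t$, offer any such block.
>
> *Exploit.* Otherwise, offer $S^*(\hat\mu_t)$.

SZ describe the same eligible blocks through a margin threshold $\omega(\hat\mu_t)$; see Lemma 2.

We also consider a variant $\pi_2'$ with two changes. It always tests the eligible block of lowest index, and it replaces $\hat\mu_t$ by
$$\tilde\mu_t\in\arg\min\big\{|\overline{\mathcal N}(\nu)|:\ \|\nu-\hat\mu_t\|_\infty\le b_t\big\},\qquad b_t=(\kappa\log t)^{-1/4}.\tag{1}$$

**Performance analysis.** Call $\mu$ *stable* if $\overline{\mathcal N}(\nu)=\overline{\mathcal N}$ for all $\nu$ near $\mu$.

**Theorem 2** (cf. SZ, Theorem 3 and Corollary 1). *Let Assumption 1 hold, and suppose that either*

*(a) $\pi=\pi_2$ and $\mu$ is stable, or*

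*(b) $\pi=\pi_2'$.*

*There is a finite $\bar\kappa$ with the following property. For each $\kappa>\bar\kappa$ there is a finite $K$ such that, for all $T$,*
$$\mathcal R^\pi(T,\mu)\le\kappa\big\lceil|\overline{\mathcal N}|/C\big\rceil\log T+K,$$
*and $\mathbb E\,T_i(T)\le K$ for every product $i$ whose block is disjoint from $\overline{\mathcal N}$.*

The idea is that $\overline{\mathcal N}(\nu)$ does not react to the coordinates of $\nu$ outside $\overline{\mathcal N}(\nu)$. When the policy exploits, the coordinates inside this set have been well tested. The other coordinates can therefore be replaced by their true values without changing any decision.

**Remark 1 (Relation to SZ's condition).** SZ's proof requires a positive gap,
$$\inf\{r^*(\gamma)-r(S,\gamma):\gamma\in\Gamma(\mu),\ S\not\subseteq\overline{\mathcal N}\}>0.\tag{2}$$
Under their uniqueness convention, each product in $\overline{\mathcal N}$ also lies in the unique optimum of some $\gamma\in\Gamma(\mu)$. Together these imply stability. For $\nu$ near $\mu$ we have $S^*(\nu)=S^*$, so $\Gamma(\nu)=\Gamma(\mu)+(\nu-\mu)$. This translation changes all profits by a uniformly small amount. It therefore preserves both the gap and the finitely many unique optima just mentioned.

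Stability is strictly weaker. Condition (2) fails whenever $|S^*|<C$ and $\overline{\mathcal N}\ne\mathcal N$: add to $S^*$ a strictly suboptimal product whose utility tends to $-\infty$. By (3) below, however, every Logit instance in which no margin equals $r^*(\mu)$ is stable.

### 5.2. An unstable instance

SZ note that their gap is positive provided that no margin equals the threshold $\omega(\mu)$. The next example shows that this proviso does not rescue the printed statement.

**Proposition 1.** *Let $F(x)=\exp(-e^{-x-x^3})$, $N=10$, $C=2$, $\mu=0$ and $w=(1,\frac14,\dots,\frac14)$. Then Assumption 1 holds and $S^*=\overline{\mathcal N}=\{1\}$. For every $\kappa>0$ and every order of testing,*
$$\limsup_{T\to\infty}\frac{\mathcal R^{\pi_2}(T,\mu)}{\kappa\log T}\ge\frac43.$$

The printed bound would make this limit superior at most $1$. No margin is borderline here, since products $2,\dots,10$ remain strictly suboptimal for any margins below $\frac12$.

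### 5.3. The policy for the multinomial Logit model

For standard Gumbel shocks, $p_i(S,\nu)=e^{\nu_i}/(1+\sum_{k\in S}e^{\nu_k})$. Appendix B shows that
$$\{i:w_i>r^*(\nu)\}\subseteq\overline{\mathcal N}(\nu)\subseteq\mathcal L(\nu):=\{i:w_i\ge r^*(\nu)\}.\tag{3}$$
For this model SZ (Section 5.3) take $\mathcal L=\mathcal L(\mu)$ as the set of potentially optimal products, and we do the same. Among the earlier customers offered $i$, divide the number who bought $i$ by the number who bought nothing. The estimate $\hat\mu_{t,i}$ is now the logarithm of this ratio.

> **Policy $\pi_3$, with parameter $\kappa>0$** (SZ, Algorithm 3). Offer each product alone until a customer declines it. Then, for customer $t$:
>
> *Test.* If $T_i(t)<\kappa\log t$ for some $i\in\mathcal L(\hat\mu_t)$, offer any nonempty assortment within $\{i\in\mathcal L(\hat\mu_t):T_i(t)\le\kappa\log t\}$.
>
> *Exploit.* Otherwise, offer $S^*(\hat\mu_t)$.

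**Theorem 3** (SZ, Theorem 4 and Corollary 2). *In the Logit model there is a finite $\bar\kappa$ with the following property. For each $\kappa>\bar\kappa$ there is a finite $K$ such that, for all $T$,*
$$\mathcal R^{\pi_3}(T,\mu)\le\kappa|\mathcal L\setminus S^*|\log T+K,$$
*and $\mathbb E\,T_i(T)\le K$ for every $i\notin\mathcal L$.*

## 6. Comparison with the Original Proof

SZ bound the probability of an unwanted offer separately for each customer. This requires a martingale inequality at random sample sizes and quantitative perturbation bounds for profits. To control unnecessary tests they look back to the most recent exploitation step, and split the resulting event into five cases governed by three gap constants.

The proof in Appendix A uses one tolerance and one random variable, which is controlled by Hoeffding's inequality at fixed sample sizes. Everything else is deterministic. Two applications of Lemma 1, with the roles of the vectors exchanged, replace the perturbation bounds and the case analysis. The same argument serves for the Logit policy, which SZ analyze separately. The lower bound needs neither Kullback–Leibler divergence nor a law of large numbers.

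## 7. Discussion and Concluding Remarks

**Summary and main insights.** On a stable instance, there is a random time of finite mean after which $\pi_2$ always identifies both $S^*$ and $\overline{\mathcal N}$. The regret bound and the bound on unnecessary tests both follow by counting.

**Limitations and future research.** As in SZ, $\bar\kappa$ depends on the unknown instance. We have not optimized $\underline K$, for which divergence arguments give better values. The rule (1) shows that the stated bound is attainable on every instance, but we do not claim that it can be computed efficiently.

## Appendix A: Proof of Theorem 2

We start with two deterministic facts.

**Lemma 1.** *Suppose that $\gamma$ and $\nu$ agree on $\overline{\mathcal N}(\nu)$, and that one of them has a unique optimal assortment. Then $S^*(\gamma)=S^*(\nu)$ and $\overline{\mathcal N}(\gamma)=\overline{\mathcal N}(\nu)$.*

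*Proof.* Since $S^*(\nu)\subseteq\overline{\mathcal N}(\nu)$, both vectors belong to $\Gamma(\nu)$. Hence all their optimal assortments lie within $\overline{\mathcal N}(\nu)$, where their profits coincide. So they have the same unique optimum. They agree on it, and therefore $\Gamma(\gamma)=\Gamma(\nu)$. ∎

**Lemma 2.** *If $i\in\overline{\mathcal N}(\nu)$ and $w_j\ge w_i$, then $j\in\overline{\mathcal N}(\nu)$.*

This is the threshold property observed by SZ.

*Proof.* Let $S\ni i$ be optimal for $\gamma\in\Gamma(\nu)$, and suppose $j\notin\overline{\mathcal N}(\nu)$. Reset $\gamma_j$ to $\gamma_i$. The vector stays in $\Gamma(\nu)$, so its optimal assortments avoid $j$, and $S$ remains optimal. But replacing $i$ by $j$ in $S$ does not lower the profit, a contradiction. ∎

Thus $\overline{\mathcal N}(\nu)$ is an initial segment of $\mathcal N$, and exactly $\lceil|\overline{\mathcal N}|/C\rceil$ blocks meet $\overline{\mathcal N}$.

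**Proof of part (a).** Call a value for coordinate $i$ *accurate* if it is within $\epsilon$ of $\mu_i$. By continuity and stability, we can fix $\epsilon>0$ so that every $\gamma$ accurate in all coordinates has the unique optimum $S^*$ and satisfies $\overline{\mathcal N}(\gamma)=\overline{\mathcal N}$.

**Step 1: a time after which well-tested estimates are accurate.** Draw in advance an i.i.d. sequence of customer responses for each block, and reveal the next one whenever that block is offered. Let $B_n$ be the event that, for some block, the first $n$ responses give an inaccurate estimate. By Assumption 1, there is $a>0$ such that $B_n$ requires one of the $N$ purchase frequencies to be at least $a$ from its mean.

Hoeffding's (1963) inequality states that the average of $n$ i.i.d. Bernoulli variables deviates from its mean by at least $a$ with probability at most $2e^{-2a^2n}$. Hence $\mathbb P(B_n)\le2Ne^{-cn}$, with $c=2a^2$. Let $M=1+\sup\{n:B_n\text{ occurs}\}$, where $\sup\emptyset=0$. Then $M$ is finite almost surely, and for $\kappa>\bar\kappa:=1/c$,
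$$\mathbb E\,e^{M/\kappa}\le e^{1/\kappa}\Big(1+\sum_{n\ge1}e^{n/\kappa}\,\mathbb P(B_n)\Big)<\infty.$$
Choose a deterministic integer $t_0$ such that
$$(N+1)(\kappa\log t+1)<t/2\quad\text{for all }t\ge t_0,\tag{4}$$
and put $\tau=\max\{t_0,\lceil e^{M/\kappa}\rceil\}$. Then $\mathbb E\tau<\infty$, and initialization ends before $\tau$. A count of at least $\kappa\log t$ at a time $t\ge\tau$ is at least $M$. The estimates of that block are therefore accurate at time $t$ and at all later times.

**Step 2: exploitation is correct from $\tau$ on.** Suppose the policy exploits at $t\ge\tau$. By Step 1, $\hat\mu_t$ is accurate on $\overline{\mathcal N}(\hat\mu_t)$. Let $\gamma$ equal $\hat\mu_t$ on this set and $\mu$ elsewhere. Then $\gamma$ is accurate in all coordinates, and Lemma 1 gives
$$S^*(\hat\mu_t)=S^*,\qquad\overline{\mathcal N}(\hat\mu_t)=\overline{\mathcal N}.\tag{5}$$
The first equality does not use stability.

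**Step 3: testing is correct from $2\tau$ on.** Up to time $t$, each block is tested at most $\kappa\log t+1$ times. By (4), fewer than $\tau$ tests occur up to time $2\tau$, so the policy exploits at some $u\in[\tau,2\tau]$. By (5), every block meeting $\overline{\mathcal N}$ then has count at least $\kappa\log u$. Hence $\hat\mu_t$ is accurate on $\overline{\mathcal N}$ for all $t\ge2\tau$.

For such $t$, let $\gamma$ equal $\hat\mu_t$ on $\overline{\mathcal N}$ and $\mu$ elsewhere. It is accurate in all coordinates, so $\overline{\mathcal N}(\gamma)=\overline{\mathcal N}$. Thus $\hat\mu_t$ agrees with $\gamma$ on $\overline{\mathcal N}(\gamma)$, and Lemma 1 gives $\overline{\mathcal N}(\hat\mu_t)=\overline{\mathcal N}$.

From time $2\tau$ on, every offer is therefore either $S^*$ or a test of a block meeting $\overline{\mathcal N}$. The number of non-optimal offers up to $T$ is at most
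$$2\tau+\big\lceil|\overline{\mathcal N}|/C\big\rceil(\kappa\log T+1).$$
A product in any other block is offered at most $2\tau$ times. Taking expectations proves both claims, with $K=2\,\mathbb E\tau+N$. ∎

**Proof of part (b).** Choose $\epsilon$ only so that every accurate vector has the unique optimum $S^*$. Carry out Step 1 with tolerance $\epsilon/2$, and enlarge $t_0$ so that $b_t\le\epsilon/2$ for $t\ge t_0$. Step 2, applied to $\tilde\mu_t$, shows that every exploitation from $\tau$ on offers $S^*$.

Define $M'$ as $M$ was defined, but with tolerance $n^{-1/4}$ at sample size $n$. By the local Lipschitz property and Hoeffding's inequality, the failure probability at $n$ is $O(e^{-c'\sqrt n})$ for some $c'>0$. Hence $\mathbb EM'<\infty$.

Suppose a block disjoint from $\overline{\mathcal N}$ is tested at a time $t$ with $\kappa\log t\ge M'$. By Lemma 2, $\overline{\mathcal N}(\tilde\mu_t)\supsetneq\overline{\mathcal N}$. By the order of testing, all blocks meeting $\overline{\mathcal N}$ have count at least $\kappa\log t$. So $\hat\mu_t$ is within $b_t$ of $\mu$ on $\overline{\mathcal N}$. The vector $\nu$ equal to $\mu$ on $\overline{\mathcal N}$ and to $\hat\mu_t$ elsewhere is then feasible in (1). Lemma 1 gives $\overline{\mathcal N}(\nu)=\overline{\mathcal N}$, contradicting the minimality of $\tilde\mu_t$.

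Such a block is therefore tested only while its count is below $M'$. Counting as before proves both claims, with $K=\mathbb E\tau+N\,\mathbb EM'+N$. ∎

## Appendix B: Proofs of Theorems 1 and 3

**Proof of Theorem 1.** For each $i\in\widetilde{\mathcal N}\setminus S^*$, fix a vector $\gamma^i$ that agrees with $\mu$ outside coordinate $i$ and whose optimal assortments all contain $i$. There are finitely many choice probabilities, all positive. So some $\lambda>0$ satisfies $p_k(S,\mu)\le e^\lambda p_k(S,\gamma^i)$ for all $i$, $S$ and $k\in S\cup\{0\}$.

Let $X_i=T_i(T+1)$ and $n=(\log T)/(2\lambda)$. The probability of a history is a product of choice probabilities, and only the $X_i$ factors with $i\in S_t$ can differ between $\mu$ and $\gamma^i$. Under $\gamma^i$, each offer without $i$ costs at least $\Delta(\gamma^i)$. Hence, for large $T$,
$$\mathbb P_\mu\{X_i\le n\}\le e^{\lambda n}\,\mathbb P_{\gamma^i}\{X_i\le n\}\le\sqrt T\,\frac{\mathcal R^\pi(T,\gamma^i)}{\Delta(\gamma^i)(T-n)}.$$
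The right side tends to $0$ by consistency, so $\mathbb E_\mu X_i\ge n/2$ for large $T$. An assortment holds at most $C$ products, and therefore
$$\mathcal R^\pi(T,\mu)\ge\frac{\Delta(\mu)}{C}\sum_{i\in\widetilde{\mathcal N}\setminus S^*}\mathbb E_\mu X_i.$$
Take $\underline K=\Delta(\mu)/(4\lambda)$, and choose $\underline K'$ to cover the finitely many remaining $T$. ∎

**Proof of (3).** Suppose $w_i>r^*(\nu)$ and $i\notin S^*(\nu)$. Raising $\nu_i$ far enough makes $\{i\}$ more profitable than every assortment without $i$. This gives the first inclusion.

For the second, let $S\ni i$ be optimal for $\gamma\in\Gamma(\nu)$. The Logit formula gives
$$r(S,\gamma)=p_i(S,\gamma)\,w_i+(1-p_i(S,\gamma))\,r(S\setminus\{i\},\gamma).$$
Optimality of $S$ then implies $w_i\ge r(S,\gamma)\ge r(S^*(\nu),\gamma)=r^*(\nu)$. ∎

**Proof of Theorem 3.** Choose $\epsilon>0$ so that every accurate vector has the unique optimum $S^*$, and so that $r(S^*,\nu)>w_i$ whenever $i\notin\mathcal L$ and $\nu$ is accurate on $S^*$.

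**Step 1.** We use the martingale form of Hoeffding's inequality (Hoeffding 1963, Azuma 1967). If $Y_k$ is adapted to a filtration $\mathcal G_k$ and takes values in a fixed interval of length $b$, then for $d>0$,
$$\mathbb P\Big\{\sum_{k\le n}\big(Y_k-\mathbb E[Y_k\mid\mathcal G_{k-1}]\big)\ge nd\Big\}\le e^{-2nd^2/b^2}.$$

For the $k$th customer offered product $i$, let $Z_i$ and $Z_0$ indicate a purchase of $i$ and no purchase. Consider the bounded variables
$$Z_i-e^{\mu_i+\epsilon}Z_0\qquad\text{and}\qquad e^{\mu_i-\epsilon}Z_0-Z_i.$$
In every assortment containing $i$ we have $p_i=e^{\mu_i}p_0$, and $p_0$ is bounded below. So both variables have conditional mean at most some constant $-d<0$. If there is no $k$th such customer, set both equal to $-d$.

Let $B_n$ be the event that, for some $i$, one of the two sums over $k\le n$ is nonnegative. Then $\mathbb P(B_n)\le2Ne^{-cn}$ for some $c>0$. Outside $B_n$, the first $n$ offers of a product include a no-purchase and give an accurate estimate. Define $M$, $\bar\kappa$ and $\tau$ as in Appendix A, so that $\mathbb E\tau<\infty$. Initialization takes at most $NM\le N\kappa\log\tau<\tau$ customers.

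**Step 2.** At an exploitation time $t\ge\tau$, the estimate is accurate on $\mathcal L(\hat\mu_t)\supseteq\overline{\mathcal N}(\hat\mu_t)$. As in (5), the offer is $S^*$.

**Step 3.** At most $N(\kappa\log t+1)$ tests occur up to time $t$. For $t\ge2\tau$ and $i\in S^*$, Step 2 and (4) give
$$T_i(t)\ge t-\tau-N(\kappa\log t+1)>\kappa\log t\ge M.$$
Thus no product in $S^*$ is tested at time $t$, and $\hat\mu_t$ is accurate on $S^*$. The choice of $\epsilon$ then gives $\mathcal L(\hat\mu_t)\subseteq\mathcal L$.

Every test from $2\tau$ on is therefore a nonempty subset of $\mathcal L\setminus S^*$. There are at most $2\tau+|\mathcal L\setminus S^*|(\kappa\log T+1)$ non-optimal offers, and a product outside $\mathcal L$ is offered at most $2\tau$ times. Take expectations. ∎

## Appendix C: Proof of Proposition 1

None of the theorems depends on this appendix. Write $f=F'$, $\bar F=1-F$ and $h(x)=f(x)/F(x)=(1+3x^2)e^{-x-x^3}$. The density $f$ is positive, continuous and bounded. For each $a>0$,
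$$\lim_{x\to-\infty}\frac{h(x+a)}{h(x)}=0,\qquad\lim_{y\to\infty}\frac{\bar F(y+1)}{\bar F(y)}=0.\tag{6}$$

**Step 1: only product 1 is potentially optimal at $\mu$.** Let $\gamma_1=0$. Then $\{1\}$ earns $\frac12$, and an assortment without product 1 earns less than $\frac14$. In $\{1,j\}$ symmetry gives $p_1=p_0$, so the profit is $(1-p_j)/2+p_j/4<\frac12$. Hence $S^*=\overline{\mathcal N}=\{1\}$.

**Step 2: $\overline{\mathcal N}(\nu)=\mathcal N$ whenever $\nu_1=-a<0$.** Otherwise Lemma 2 gives $\overline{\mathcal N}(\nu)=\{1\}$, so $\{1\}$ is optimal for every $\gamma$ with $\gamma_1=-a$. Take $\gamma_2=-L$. Then
$$\begin{aligned}4\big[r(\{1,2\},\gamma)-r(\{1\},\gamma)\big]&=\mathbb P\{U_2>U_0>U_1\}-3\,\mathbb P\{U_2>U_1>U_0\}\\&=\int\phi(x)\bar F(x+L)\,dx,\end{aligned}$$
where $\phi(x)=[h(x)-3h(x+a)]F(x)F(x+a)\ge-3f(x+a)$. By (6), $\phi>0$ on $(-\infty,b+1]$ for some $b$. The integral is therefore at least
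$$\bar F(b+L)\int_{-\infty}^b\phi(x)\,dx-3\bar F(b+1+L).$$
By (6) this is positive for large $L$, a contradiction.

**Step 3: the regret.** By Steps 1 and 2 of Appendix A, for every $\kappa>0$ there is an almost surely finite $\tau$ from which every exploitation offers $\{1\}$. Let $n$ be a large integer and $T=\lfloor e^{n/\kappa}\rfloor$. Exponentially many customers $u$ satisfy $n-1<\kappa\log u\le n$, while only $O(n)$ tests occur up to $T$. So the policy exploits at one such $u$.

On $\{\tau\le n\}$, the count of $A_1=\{1,2\}$ at time $u$ is exactly $n$. It is at least $n$ because the policy exploits. It is at most $n$ because, from $\tau$ on, only tests can raise it.

Suppose also that the first $n$ responses drawn for $A_1$ include all three outcomes, with more no-purchases than purchases of product 1. By symmetry and the central limit theorem, this event has probability tending to $\frac12$. So does its intersection with $\{\tau\le n\}$. On that intersection $\hat\mu_{u,1}<0$, since a nonnegative utility would give $p_1\ge p_0$.

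By Step 2 all blocks then meet $\overline{\mathcal N}(\hat\mu_u)$, so each of the other four has been offered at least $n$ times. Each such offer earns $\frac16$ and adds $\frac23$ to the regret. Therefore
$$\mathcal R^{\pi_2}(T,\mu)\ge\big(\tfrac12-o(1)\big)\cdot4n\cdot\tfrac23\ge\big(\tfrac43-o(1)\big)\kappa\log T.$$

**Step 4: Assumption 1.** Inversion of choice probabilities is classical (Hotz and Miller 1993); we check the form needed here. For nonempty $B\subseteq\mathcal N$ and distinct $i,k\in B\cup\{0\}$, put
$$c_{ik}=\int f(x-\nu_i)f(x-\nu_k)\prod_{l\in(B\cup\{0\})\setminus\{i,k\}}F(x-\nu_l)\,dx\in(0,\|f\|_\infty].$$
The map $\nu\mapsto\rho=p(B,\nu)$ on $\mathbb R^B$ is continuously differentiable. Its Jacobian $J$ is symmetric, with off-diagonal entries $-c_{ik}$ and row sums $c_{i0}>0$. So $J$ is bounded and positive definite, and the map is Lipschitz, injective and open.

Write $\rho_0=1-\sum_i\rho_i$. A positive lower bound on $\rho_0$ bounds every $\nu_l$ above, and a positive lower bound on $\rho_i$ bounds $\nu_i$ below. The image is therefore also closed in the open simplex, and so equals it. Taking $B$ to be the support of $\rho$ gives existence and uniqueness of $\eta(\rho)$.

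Now take $B=\mathcal N$. Strict diagonal dominance and the signs of the entries give $J^{-1}\ge0$ entrywise. Since $J^{-1}$ is symmetric and maps $(c_{i0})_i$ to the all-ones vector, $(J^{-1})_{ik}\le1/c_{i0}$. Fix $s>0$. On the convex set $\{\rho>0:\rho_i,\rho_0\ge s\}$, the bounds on $\nu$ above keep $c_{i0}$ away from zero, so $\eta_i$ is Lipschitz there. The Lipschitz bound extends to points where other coordinates of $\rho$ vanish, by sending the corresponding utilities to $-\infty$ with the rest held fixed. ∎
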